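\documentclass[10pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=1.1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{assumption}{Assumption}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\Lip}{\operatorname{Lip}}
\newcommand{\dep}{\operatorname{dep}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\Fn}{F_{\rm nn}}

\begin{document}
\title{Optimal and Stable Approximation of Bi-Lipschitz Maps\\ by Invertible Neural Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Invertible neural networks (INNs) with $N$ layers are known to approximate a bi-Lipschitz map on the unit cube of $\R^d$ at the rate $N^{-1/d}$ in $\mathcal L^2$, with Lipschitz bounds that grow with $N$. We prove that, for orientation-preserving maps and $d\ge2$, $d\neq4$, an INN with $N$ layers of one ReLU neuron each attains the rate $N^{-2/d}$ in the uniform norm, for the map and its inverse at once. Moreover, its bi-Lipschitz constant is bounded independently of $N$. On a set covered by $O(r^{-s})$ balls of radius $r$, the rate becomes $N^{-2/s}$. Both exponents are optimal. One sign flip handles orientation-reversing maps, and one additional channel handles $d=4$. Without either device, the rate $N^{-2/d}$ holds in $\mathcal L^p$, $p<\infty$, for all bi-Lipschitz maps and all $d\geq2$. We also give an application to operator approximation with noisy data.
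\end{abstract}

\section{Introduction}

An invertible neural network (INN) is a composition of layers that can each be inverted, so that one set of weights provides both a map and its inverse. The main examples are coupling-based networks \cite{NICE,RealNVP}, invertible residual networks \cite{iResNet} and neural ODEs \cite{NODE}. They are used in generative modeling and for inverse problems \cite{Ardizzone}. In these applications invertibility alone is not enough, since an inverse with a large Lipschitz constant amplifies errors in the data \cite{Exploding}.

The qualitative approximation theory of INNs is well developed. Universality was proved for coupling-based networks in \cite{Teshima,Lyu,Ishikawa}, for flows in \cite{LiLinShen}, and for leaky ReLU networks of width $d$ in \cite{Hwang}. Most quantitative results assume a smooth target. Geshkovski and Ruiz-Balet \cite{GRB} approximate $C^1$ diffeomorphisms in $\mathcal L^p$ by flows of one neuron, with a number of switches that is at best of order $\epsilon^{-d}$. For a class of $H^k$ diffeomorphisms, $k>d/2+2$, they obtain $O(\epsilon^{-2})$ switches in $\mathcal L^2$. Lui, Xu and Zhang \cite{LXZ} prove $C^1$ rates for spline couplings and $C^2$ diffeomorphisms of the square.

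For maps that are only bi-Lipschitz, the closest result is that of Jin, Zhou and Zou \cite[Theorems 2.1 and 2.2, Corollary 2.1]{JZZ}. They construct an INN of width $d$ with $O(N)$ layers that fits $F$, to a given tolerance, at $N$ grid points of $[0,1]^d$. Their bound on its bi-Lipschitz constant is of order at least $N^3$. After composition with an entrywise piecewise linear map, they obtain $\mathcal L^2$ errors $O(N^{-1/d})$ for $F$ and $F^{-1}$; the network used for $F^{-1}$ is not the exact inverse of the one used for $F$. They leave open whether this rate is optimal. For ReLU networks that need not be invertible, Yarotsky \cite{Yar18} showed that Lipschitz functions can be approximated at the faster rate $N^{-2/d}$ by bit extraction \cite{BMM}; see \cite{Siegel} for $\mathcal L^p$, and \cite{NI} for rates governed by the box dimension of the domain. Bit extraction uses spare channels and discards information, and neither is available in an INN on $\R^d$.

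In this work we determine the optimal rate for INNs and show that it is compatible with stability. Let $F$ be orientation-preserving and $L$-bi-Lipschitz, let $d\ne4$, and let $K\subset[0,1]^d$ be covered by $O(r^{-s})$ balls of radius $r$. We construct an INN $\Fn$ with at most $N$ layers, each with one neuron, such that
\[
\|\Fn-F\|_{\mathcal L^\infty(K)}+\|\Fn^{-1}-F^{-1}\|_{\mathcal L^\infty(F(K))}\le CN^{-2/s},\qquad \Lip(\Fn),\ \Lip(\Fn^{-1})\le\Lambda(d,L);
\]
see Theorem \ref{thm:main}. Compared with \cite{JZZ}, the exponent is doubled, the norm is the uniform one, the Lipschitz constants are bounded, and the ambient dimension in the rate is replaced by that of $K$. The same networks can interpolate $N$ grid values exactly with $O(N)$ layers and bounded Lipschitz constants. Theorem \ref{thm:lower} gives matching lower bounds. Orientation-reversing maps require one sign flip. For $d=4$ we prove the uniform result only with one additional channel. Theorem \ref{thm:Lp} gives the rate $N^{-2/d}$ in $\mathcal L^p$, without Lipschitz bounds, in the full setting of \cite{JZZ}.

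The proof writes an approximation of $F$ as a product of local deformations, taken at each dyadic scale from a finite list. The main point is that one deformation can be applied at $M$ suitably clustered places, and nowhere else, with $O(\sqrt M)$ layers. Several ideas are borrowed. The table lookup adapts \cite{BMM,Yar18}, and we make it reversible by Bennett's method of uncomputing \cite{Bennett}. The commutator argument is that of Higman and Epstein \cite{Higman,Epstein}. Building controlled approximations cube by cube from finitely many models goes back to Carleson \cite{Carleson} and Tukia and V\"ais\"al\"a \cite{TV}; we combine it with the smoothing theory of \cite{EK,KS}. In the plane, piecewise affine approximation with controlled bi-Lipschitz constants, without network complexity, is due to Daneri and Pratelli \cite{DP}.

The paper is organized as follows. Section \ref{sec:INN} contains the construction and the upper and lower error bounds. Section \ref{sec:op} applies them to operator approximation. The appendix gives the construction for $\mathcal L^p$.

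\section{Invertible neural networks}\label{sec:INN}

Throughout, $d\geq2$, $|\cdot|$ is the Euclidean norm, and $\|f\|=\sup_{\R^d}|f|$. Products of maps are compositions, and $[u,v]=uvu^{-1}v^{-1}$. A PL map is continuous and piecewise affine, with finitely many pieces unless a triangulation of $\R^d$ is specified. Unless indicated otherwise, constants $C$ depend only on $d$ and $L$.

\begin{assumption}\label{ass:F}
The map $F:\R^d\to\R^d$ is $L$-bi-Lipschitz, that is, $\Lip(F)\le L$ and $\Lip(F^{-1})\le L$.
\end{assumption}
\begin{assumption}\label{ass:K}
The set $K\subset[0,1]^d$ is compact. For some $\kappa\ge1$ and $s>0$, and every integer $k\ge0$, it meets at most $\kappa2^{ks}$ half-open dyadic cubes of side $2^{-k}$.
\end{assumption}
For $K=[0,1]^d$ one can take $s=d$ and $\kappa=2^d$. Let $\sigma(t)=\max(t,0)$. A \emph{layer} is a map
\begin{equation}\label{eq:layer}
x\mapsto x+a\,\sigma(\pm x_j-b)\,e_i,\qquad a,b\in\R,
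\end{equation}
where either $i\ne j$, or $i=j$ and the map is strictly increasing in $x_i$. The first kind is an additive coupling, and the second is a leaky ReLU acting on one entry. An \emph{INN} is a finite composition of layers, and its depth $\dep(\cdot)$ is the least number of layers needed. The inverse of a layer is a layer, so the INNs form a group $\mathcal N$. Each layer is the time-one flow of a field $a'\sigma(\pm x_j-b)e_i$. Hence $\mathcal N$ lies in the attainable set $\mathcal A_{\mathcal F}$ used in \cite[Section 2.1]{JZZ}.

\subsection{Construction}

The construction has four steps:
\begin{itemize}
\item[(i)] repeat a local deformation over a box of lattice points, at a cost proportional to the sum of the side lengths;
\item[(ii)] replace the box by an arbitrary finite set, by compressing that set into two boxes;
\item[(iii)] decompose $F$ into local deformations from a finite list, so that all partial products are uniformly bi-Lipschitz;
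\item[(iv)] discard the deformations that are far from $K$.
\end{itemize}

\subsubsection{INN for a periodic deformation}

We write $x=(x',t)\in\R^{d-1}\times\R$. The reduction in part (b) of the first lemma follows the idea of Wang and Sun \cite{WS}.

\begin{lemma}\label{lem:basic}
{\rm(a)} Let $\phi:\R\to\R$ be PL with $k$ pieces. Then $x\mapsto x+\phi(x_j)e_i$ is an INN of depth at most $Ck$, provided that $i\neq j$ or that $t+\phi(t)$ is strictly increasing. Every orientation-preserving affine map is an INN of depth at most $C$.

{\rm(b)} For every PL function $f$ on $\R^{d-1}$, the shear $S_f(x',t)=(x',t+f(x'))$ is an INN.
\end{lemma}
\begin{proof}
(a) The function $\phi$ is a linear combination of $O(k)$ functions $\sigma(\pm t-b)$, which settles $i\ne j$. In particular we obtain translations and transvections. Two layers with $i=j$ multiply a coordinate by a positive number, and Gaussian elimination gives all orientation-preserving affine maps. An increasing PL bijection of $\R$ is a composition of an increasing affine map and one layer per break point.

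(b) The function $f$ is a difference of two maxima of affine functions. Suppose that the gradients in $\max_i\ell_i$ are affinely dependent. Then there are disjoint index sets $I,J$ such that a convex combination of the $\ell_i$, $i\in I$, exceeds a convex combination of the $\ell_j$, $j\in J$, by a nonnegative constant. Thus $\min_J\ell_j\le\max_{I}\ell_i$, and so
\[
\sum_{S\subset J}(-1)^{|S|}\max_{i\in J^c\cup S}\ell_i=0;
\]
indeed, at a given point the terms cancel in pairs that differ by a minimizing index $j\in J$. Hence $f$ is a linear combination of maxima of affine functions with affinely independent gradients. After conjugation by an affine map $(x',t)\mapsto(Ax'+b,\pm t)$ that preserves orientation, it remains to add a multiple of $m_k=\max(0,x_1,\dots,x_k)$ to a coordinate $x_i$, $i>k$. Since $m_k=m_{k-1}+\sigma(x_k-m_{k-1})$, this follows by induction on $k$: add $cm_{k-1}$ to $x_i$, subtract $m_{k-1}$ from $x_k$, add $c\sigma(x_k)$ to $x_i$, and restore $x_k$.
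\end{proof}

Let $\mathcal V$ be the group of compactly supported PL homeomorphisms that change only the last coordinate.

\begin{lemma}\label{lem:V}
We have $\mathcal V\subset\mathcal N$ and $\mathcal V=[\mathcal V,\mathcal V]$. Every compactly supported PL map $g$ with $\Lip(g-\id)<1$ is a product of $d$ conjugates of elements of $\mathcal V$ by rotations. In particular, $g$ is an INN.
\end{lemma}
\begin{proof}
Let $\mathcal V^+\supset\mathcal V$ be the group of PL homeomorphisms $(x',t+u(x',t))$ such that $u=0$ for large $|x'|$ and for large negative $t$, and $u=f(x')$ for large positive $t$. We call $f$ the top function. For $\lambda>0$ and a compactly supported PL function $w\ge0$, let $T_{w,\lambda}\in\mathcal V^+$ correspond to $u=(\lambda-1)\min(\sigma(t),w(x'))$. It stretches the interval $[0,w(x')]$ by the factor $\lambda$. If $E_\lambda$ is the layer $t\mapsto t+(\lambda-1)\sigma(t)$, then $T_{w,\lambda}=E_\lambda S_wE_\lambda^{-1}S_w^{-1}\in\mathcal N$.

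We claim that the conjugates of the maps $T_{w,\lambda}$ by shears generate $\mathcal V^+$. An element $v\in\mathcal V^+$ is affine on the cells of a hyperplane arrangement. Let $s_1(x')\le\dots\le s_m(x')$ be the ordered heights of its nonvertical hyperplanes. By continuity, $v$ is affine in $t$ on each $[s_i,s_{i+1}]$, and it has slope $1$ below $s_1$ and above $s_m$. On the open set $\{s_{i+1}>s_i\}$ the slope is continuous in $x'$ and takes finitely many values, so it is locally constant. For $\lambda\ne1$, let $w_{i,\lambda}$ equal $s_{i+1}-s_i$ where this slope is $\lambda$, and $0$ elsewhere. This function is PL and has compact support. Applying the maps $S_{s_i}T_{w_{i,\lambda},\lambda}S_{s_i}^{-1}$ in order of decreasing $i$ produces $v$. This proves the claim, and also $\mathcal V^+\subset\mathcal N$.

Let $\Theta(x',t)=(x',2t)$. Any PL homeomorphism $(x',t+u)$ that is increasing in $t$ agrees on a given compact set with an element of $\mathcal V$. To see this, clip $u$ to $[-\chi,\chi]$, where $\chi\ge0$ is PL, compactly supported, $\frac12$-Lipschitz, and at least $|u|$ on that set. Hence conjugation by $\Theta$ or by an element of $\mathcal V^+$ acts trivially on $\mathcal Z=\mathcal V/[\mathcal V,\mathcal V]$. Taking $\chi$ independent of $t$ for large $t$, we see likewise that a shear agrees with an element of $\mathcal V^+$ on the support of any given element of $\mathcal V^+$.

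Put $\mathcal Q=\mathcal V^+/[\mathcal V,\mathcal V]$. Then $\mathcal Z$ is central in $\mathcal Q$, and $\mathcal Q/\mathcal Z$ is the vector space of top functions, that is, of compactly supported PL functions. The commutator therefore induces a biadditive map $\omega(f_1,f_2)$ with values in $\mathcal Z$. Conjugation by $\Theta$ gives $\omega(2f_1,2f_2)=\omega(f_1,f_2)$. So $3\omega=0$, and $\omega(f_1,f_2)=3\omega(f_1/3,f_2)=0$. Thus $\mathcal Q$ is abelian, and shears act trivially on it. Now
\[
\Theta T_{w,\lambda}\Theta^{-1}=T_{2w,\lambda}=T_{w,\lambda}\,S_wT_{w,\lambda}S_w^{-1}.
\]
Hence $\Theta$ acts on $\mathcal Q$ as multiplication by $2$. It acts trivially on $\mathcal Z$, so $\mathcal Z=0$.

Finally, let $g^k$ have the first $k$ components of $g$ and the last $d-k$ components of $\id$. Then $\Lip(g^k-\id)<1$, so $g^k$ is a homeomorphism, and $g^k(g^{k-1})^{-1}$ changes only the $k$th coordinate.
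\end{proof}

Suppose that the translates of the support of $g$ by the points of $A\subset\R^d$ are disjoint. We denote by $g_A$ the map that equals $z+g(\cdot-z)$ on the translate by $z\in A$, and the identity elsewhere. A \emph{bump} is a PL map $g$ supported in $(-\frac14,\frac14)^d$ with $\Lip(g-\id)<1$. A \emph{box} is a product $R=I_1\times\dots\times I_d$ of finite intervals of integers, and we put $p(R)=\sum_j|I_j|$.

\begin{lemma}\label{lem:box}
For every bump $g$ there is a constant $C_g$ such that $\dep(g_R)\le C_g\,p(R)$ for all boxes $R$.
\end{lemma}
\begin{proof}
Let $\mathcal H$ be the set of compactly supported $g\in\mathcal N$ with the following property: for each sufficiently large $P$, the ratio $\dep(g_{PR})/p(R)$ is bounded over all boxes $R$. Clearly $\mathcal H$ is a group.

It is normal in $\mathcal N$. Indeed, let $g\in\mathcal H$ be supported in $[-\rho,\rho]^d$, and let $E(x)=x+\phi(x_j)e_i$ be a layer. Define $\tilde\phi(Pk+t)=\phi(t)$ for $k\in I_j$ and $|t|\le\rho$, and extend $\tilde\phi$ affinely across the gaps and by constants outside. For large $P$, Lemma \ref{lem:basic} shows that $\tilde E(x)=x+\tilde\phi(x_j)e_i$ is an INN of depth $O(|I_j|)$. Moreover, $\tilde Eg_{PR}\tilde E^{-1}=(EgE^{-1})_{PR}$.

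It is nontrivial. Take two noncommuting PL homeomorphisms $\phi,\psi$ of $\R$ supported in $[-1,1]$, and let them act on $t$. Put $f(x')=\sum_{j<d}\min(2,|x_j|)$ and $v=[\phi,S_f\psi S_f^{-1}]$. Then $v\neq\id$ on the line $x'=0$. The two entries commute on each vertical line where $f\geq2$, so $v$ is supported in $[-2,2]^{d-1}\times[-1,2d-1]$. For $P>2d+2$, the map $v_{PR}$ is given by the same formula, with $\phi,\psi$ repeated at the points of $PI_d$ and with $f$ replaced by $\sum_{j<d}\min(2,\dist(x_j,PI_j))$. Hence $v\in\mathcal H$.

Now let $u_1,u_2\in\mathcal V$ be supported in a ball $O$. Some affine conjugate $h\in\mathcal H$ of $v$ satisfies $h(O)\cap O=\emptyset$. Then $hu_1^{-1}h^{-1}$ commutes with $u_1$ and $u_2$, so $[u_1,u_2]=[[u_1,h],u_2]\in\mathcal H$. By Lemma \ref{lem:V}, $\mathcal H$ contains $\mathcal V$ and hence every bump $g$. Finally, $g_R$ is conjugate to $g_{PR}$ by an entrywise increasing PL map that translates $k+[-\frac14,\frac14]$ to $Pk+[-\frac14,\frac14]$ for $k\in I_j$. This map has depth $O(p(R))$.
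\end{proof}

\subsubsection{INN for an arbitrary pattern of deformations}

For $i\ne j$ and $b,c\in\Z$, we call the pair of layers
\[
x\mapsto x+2c\big(\sigma(x_j-b+\tfrac34)-\sigma(x_j-b+\tfrac14)\big)e_i
\]
a \emph{move}. On $\Z^d$ it adds $c$ to $z_i$ if $z_j\ge b$ and does nothing otherwise. It is a translation on every cube $z+[-\frac14,\frac14]^d$, $z\in\Z^d$. A \emph{program} is a composition of moves. Programs are invertible, and we prescribe their action only on a finite set of inputs. On such a set, adding to $z_i$ an integer step function of $z_j$ with $k$ steps takes $k$ moves.

\begin{lemma}\label{lem:scan}
Let $i\neq j$ and $0\le z_j<2^\ell$. Cut the $\ell$ bits of $z_j$ into consecutive blocks $w_1,\dots,w_k$ of lengths $\ell_1,\dots,\ell_k$, starting with the leading bits. For arbitrary integer-valued functions $\phi_\nu$, one can add $\sum_\nu\phi_\nu(w_\nu)$ to $z_i$, leaving the other coordinates unchanged, with at most $4\sum_\nu2^{\ell_\nu}$ moves.
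\end{lemma}
\begin{proof}
We use induction on $k$. The block $w_1$ is a step function of $z_j$. Add $Xw_1$ to $z_i$. If $X$ is large enough, $w_1$ is now a step function of $z_i$, and it remains so after $\sum_{\nu>1}\phi_\nu(w_\nu)$ is added. Subtract $2^{\ell-\ell_1}w_1$ from $z_j$, apply the induction hypothesis, and add $2^{\ell-\ell_1}w_1$ back to $z_j$. Then add $\phi_1(w_1)-Xw_1$ to $z_i$. The four extra operations take at most $2^{\ell_1}$ moves each.
\end{proof}

In particular, $\ell$ bits can be rearranged in any way within and among the coordinates with $O(\ell)$ moves. One copies them to their new positions and subtracts the originals, passing through a second coordinate when necessary. Bits known to be zero can be inserted or deleted in the same way. We store a bit string $z$ as the point $(z,0,\dots,0)$, and call a block of consecutive bits a \emph{field}.

\begin{lemma}\label{lem:lookup}
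Let $a$ and $b$ be disjoint fields of a string of $\ell$ bits. Let $A\subset\{0,\dots,M-1\}$, and let $f:A\to\Z_{\ge0}$ be $\lambda$-Lipschitz, $\lambda\in\mathbb N$. There is a program with at most $C_\lambda(\sqrt M+\ell)$ moves that replaces $b$ by $b+f(a)$ whenever $a\in A$ and the result fits in the field. The same holds for $b-f(a)$.
\end{lemma}
\begin{proof}
Extend $f$ to $\Z$ by $\min_{a'\in A}(f(a')+\lambda|a-a'|)$. Let $m$ be a power of two with $\sqrt M\le m<2\sqrt M$. After padding with zeros, $a=qm+r$ consists of two blocks $0\le q,r<m$, and
\begin{equation}\label{eq:lookup}
f(a)=f(qm)+\sum_{i=0}^{m-1}\Delta_{q,i}\,\mathbf 1_{i<r},\qquad \Delta_{q,i}=f(qm+i+1)-f(qm+i)\in[-\lambda,\lambda].
\end{equation}
Append a field of $m$ zero digits, each with a fixed number of bits that can hold $4\lambda+1$.

Consider a nonnegative quantity that is a sum of functions of single blocks among $q$, $r$ and these digits. It can be added to, or subtracted from, any field disjoint from the blocks involved with $O(m+\ell)$ moves. Indeed, by Lemma \ref{lem:scan} we can add it to the second coordinate, transfer it from there bit by bit, and subtract it from the second coordinate again.

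We do this three times. First write $2(\Delta_{q,i}+\lambda)+\mathbf 1_{i<r}$ into the $i$th digit for all $i$; the number added is a function of $q$ plus a function of $r$. Next add $\pm f(a)$ to $b$; by \eqref{eq:lookup}, $f(a)$ is a function of $q$ plus a sum of functions of single digits. Finally undo the first operation.
\end{proof}

The next lemma completes step (ii).

\begin{lemma}\label{lem:pattern}
Let $g$ be a bump and $A\subset\{0,\dots,2^J-1\}^d$. Let $M_k$ be the number of dyadic cubes of side $2^{J-k}$ that meet $A$. Then
\[
\dep(g_A)\le C_g\Big(J^2+\sum_{k=0}^J\sqrt{M_k}\Big).
\]
\end{lemma}
\begin{proof}
Interleave the bits of the coordinates, leading bits first, so that each point of $A$ becomes a word of length $dJ$. These words have $\mu_\nu\le M_{\lceil\nu/d\rceil}$ distinct prefixes of length $\nu$. For $\nu=0,1,\dots,dJ$ in turn, we replace the prefix of length $\nu$ by its lexicographic rank $\rho\in\{0,\dots,\mu_\nu-1\}$.

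Suppose that this has been done for $\nu$. Let $e$ be the next bit, and put $a=2\rho+e<2\mu_\nu$. The next rank $\rho'$ is the position of $a$ among the values of $a$ that occur. For each $\rho$, at least one of $2\rho$ and $2\rho+1$ occurs. Hence $a\mapsto\rho'$ is $1$-Lipschitz and its inverse is $3$-Lipschitz. By Lemma \ref{lem:lookup}, we can write $\rho'$ into a new zero field and then erase $a$. All strings have $O(J)$ bits, so this takes $O(\sqrt{\mu_\nu}+J)$ moves.

At the end, $A$ has become $\{0,\dots,M_J-1\}$. Move the upper half of the bits of the rank to the second coordinate. The resulting program $\Pi$ maps $A$ onto a disjoint union of at most two boxes $R_1,R_2$ with $p(R_i)\le C\sqrt{M_J}$. Since $\Pi$ is a translation on each cube $z+[-\frac14,\frac14]^d$, we have $g_A=\Pi^{-1}g_{R_1}g_{R_2}\Pi$ on all of $\R^d$. Now apply Lemma \ref{lem:box}.
\end{proof}

\subsubsection{Multiscale decomposition of $F$}

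In this part $d\neq4$. Write $Q(r)=[-r,r]^d$ and $U=(-2,2)^d$. We use four classical facts.
\begin{itemize}
\item[(F1)] Let $Y\subset\R^d$ be closed, $W$ a neighborhood of $Y$, and $\eta>0$. There is $\delta>0$ with the following property. To each homeomorphism $e$ of $\R^d$ with $|e-\id|\le\delta$ on $U$ and $e=\id$ on $U\cap W$, one can assign, continuously in the compact-open topology, a homeomorphism $\hat e$ with compact support in $U$ such that $\hat e=e$ on $Q(\frac74)$, $\hat e=\id$ on $Y$, and $\|\hat e-\id\|\le\eta$. This is \cite[Theorem 5.1]{EK}: take $\hat e=e\,e_1^{-1}$, where $e_1$ is the end of the deformation of $e|_U$ given there.
\item[(F2)] Every homeomorphism of $\R^d$ is a uniform limit of diffeomorphisms. If it has compact support in $U$, these can be chosen with compact support in $U$.
\item[(F3)] Let $Z\subset\R^d$ be a closed polyhedron with bounded complement. The smooth structures on $\R^d$ that are standard near $Z$ fall into finitely many classes with the following property. Any two structures in a class are diffeomorphic by a homeomorphism that is the identity near $Z$ and is as close to $\id$ as we wish.
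\item[(F4)] The compactly supported diffeomorphisms of $U$ fall into finitely many classes under compactly supported smooth isotopy.
\end{itemize}
For $d\le3$, (F2) and (F3) are the absolute and relative forms of the uniqueness of smoothings \cite{Moise,Munkres} (see also \cite[Essay V, \S5]{KS}), and there is only one class. For $d\ge5$, concordance classes of smoothings relative to $Z$ correspond to homotopy classes of maps from $\R^d/Z$ to $\mathrm{Top}/O$ \cite[Essay IV, Theorem 10.1]{KS}. There are finitely many, since all groups $\pi_k(\mathrm{Top}/O)$ are finite \cite[Essay V, \S5]{KS}. Concordant smoothings are related by arbitrarily small isotopies relative to $Z$ \cite[Essay I, Theorem 4.1]{KS}. This gives (F3), and also (F2) by the contractibility of $\R^d$ and the Alexander trick; see also \cite[Lemma 2]{Muller}. Fact (F4) is due to Smale \cite{Smale} for $d=2$, to Cerf \cite{Cerf} for $d=3$, and to Cerf and Kervaire--Milnor \cite{Cerf,KM} for $d\ge5$.

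A \emph{tile} is a diffeomorphism joined to $\id$ by a smooth isotopy with compact support in $U$. In the second part of (F2) the approximants can be taken to be tiles: compose each with the inverse of a copy of itself shrunk into a very small ball.

Number the classes of $\Z^d$ modulo $4\Z^d$ by the \emph{colors} $1,\dots,c$, where $c=4^d$. The cubes $z+U$ of one color are disjoint. A \emph{tiled map} acts on each cube of one color by a translate of a tile, which may vary with the cube, and is the identity elsewhere. Fix radii $\frac32>r_0>\dots>r_c>1$. Let $V(k,r)$ be the union of the cubes $z+Q(r)$ with $z$ of color at most $k$, and put $V_k=V(k,r_k)$. Thus $V_0=\emptyset$ and $V_c=\R^d$.

A family $\mathcal G$ of diffeomorphisms of $\R^d$ has \emph{finite type} if the restrictions $G(z+\cdot)|_{Q(1)}$, with $G\in\mathcal G$ and $z\in\Z^d$, are finite in number up to adding vectors of $\Z^d$. Since the cubes overlap, the same then holds with any bounded set in place of $Q(1)$. Such a family is uniformly bi-Lipschitz and has uniformly bounded second derivatives. Finite type is preserved by the rescaling $\mathcal SG=2G(\cdot/2)$, and by composition on the right with tiled maps whose tiles come from a finite set.

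The first lemma improves the accuracy of an approximation, but enlarges the family to which it belongs.

\begin{lemma}\label{lem:refine}
There is $\epsilon_0=\epsilon_0(d,L)>0$ such that, for every family $\mathcal G$ of finite type and every $\delta>0$, there is a finite set of tiles with the following property. If $F$ is $L$-bi-Lipschitz, $G\in\mathcal G$ and $\|G-F\|\le\epsilon_0$, then $\|GT_1\cdots T_c-F\|\le\delta$ for some tiled maps $T_k$ with tiles from this set.
\end{lemma}
\begin{proof}
Put $E_0=G^{-1}F$. Since $|FE_0-F|=|FE_0-GE_0|\le\epsilon_0$, we have $\|E_0-\id\|\le L\epsilon_0$, whatever the family $\mathcal G$. Suppose that $E_{k-1}=\id$ on $V_{k-1}$. At each $z$ of color $k$, apply (F1) to $E_{k-1}(z+\cdot)-z$, with $Y=V(k-1,r_k)-z$ and $W=V_{k-1}-z$. These two sets do not depend on $z$. The resulting maps combine into a homeomorphism $\hat T_k$, and $E_k=\hat T_k^{-1}E_{k-1}$ is the identity on $V_k$. Choosing the constants in (F1) backwards from $k=c$, we find $\epsilon_0(d,L)$ for which all $c$ steps are possible. Then $E_0=\hat T_1\cdots\hat T_c$.

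The maps $E_0$ and their conjugates by translations are uniformly bi-Lipschitz and within $L\epsilon_0$ of $\id$, so they lie in a compact set. The construction is continuous and commutes with translations by $4\Z^d$. Hence the local pieces of all the maps $\hat T_k$ lie in a compact set of homeomorphisms, and the $\hat T_k$ have a common modulus of continuity. By (F2), a finite set of tiles approximates all these pieces to any prescribed accuracy. Replacing the pieces by such tiles proves the lemma, because $\mathcal G$ is uniformly Lipschitz.
\end{proof}

The second lemma returns to a fixed family, which does not depend on the input. This prevents the distortion from accumulating over the scales.

\begin{lemma}\label{lem:reset}
For every $\epsilon>0$ there are $\delta>0$ and a family $\mathcal G_*$ of finite type with the following property. If $F$ is $L$-bi-Lipschitz and $G$ is a diffeomorphism with $\|G-F\|\le\delta$, then there are tiled maps $T_k$ such that
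\[
GT_1\cdots T_c\in\mathcal G_*\quad\text{and}\quad\|GT_1\cdots T_c-F\|\le\epsilon.
\]
If $G$ ranges over a family of finite type, the tiles can be taken from a finite set.
\end{lemma}
\begin{proof}
For each color $k$, fix $r_k'\in(r_k,r_{k-1})$. With $z$ of color $k$, put
\[
Y_0=V(k-1,r_k)-z,\qquad Y=V(k-1,r_k')-z,\qquad W=V_{k-1}-z.
\]
Starting from $\delta_c=\epsilon$, choose $\eta_k=\min(\frac18,\delta_k/(8L))$. Then choose $\delta_{k-1}\le\delta_k/2$ so small that (F1) holds for $Y,W,\eta_k$ with the constant $5L\delta_{k-1}$. Put $\delta=\delta_0$.

We construct finite lists $\mathcal L_k$ by induction, with $\mathcal L_0$ empty. Let $\mathcal G_k$ be the family of all diffeomorphisms $G$ that are within $\delta_k$ of some $L$-bi-Lipschitz map, and whose restrictions $G(z+\cdot)|_{Q(r_k)}$ belong to $\mathcal L_k$, up to vectors of $\Z^d$, for all $z$ of color at most $k$. Given $\mathcal G_{k-1}$, let
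\[
\mathcal X=\{G(z+\cdot)-\lfloor G(z)\rfloor:\ G\in\mathcal G_{k-1},\ z\text{ of color }k\}.
\]
For $H,H'\in\mathcal X$, write $H\to H'$ if there is a tile $g$ with
\begin{equation}\label{eq:arrow}
Hg=H'\text{ on }Q(\tfrac32),\qquad g=\id\text{ on }Y_0,\qquad\|g-\id\|\le4\eta_k .
\end{equation}
We claim that every sequence $(H_i)$ in $\mathcal X$ contains two terms with $i<j$ and $H_j\to H_i$.

The members of $\mathcal X$ are uniformly bounded on $U$, so they have only finitely many restrictions to $U\cap W$. By this and the Arzel\`a--Ascoli theorem for the nearby Lipschitz maps, we may pass to a subsequence whose terms agree on $U\cap W$ and are within $3\delta_{k-1}$ of each other on $U$. Fix one term $H_0$ and put $e_i=H_i^{-1}H_0$. Then $e_i=\id$ on $U\cap W$. If $F_i$ is an $L$-bi-Lipschitz map within $\delta_{k-1}$ of $H_i$, then on $U$
\[
|F_ie_i-F_i|\le|F_ie_i-H_ie_i|+|H_0-H_i|+|H_i-F_i|\le5\delta_{k-1}.
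\]
So (F1) applies and gives homeomorphisms $h_i=\hat e_i$. Each $h_i$ is a diffeomorphism near
\[
Z=Q(\tfrac{13}8)\cup Y_0\cup(\R^d\setminus U).
\]
Apply (F3) to the pullbacks of the standard smooth structure by the $h_i$. Along a further subsequence, starting with the index $1$, we obtain homeomorphisms $k_i$ that equal $\id$ near $Z$, satisfy $\|k_i-\id\|\le\eta_k$, and make $h_ik_ih_1^{-1}$ a diffeomorphism. These diffeomorphisms have compact support in $U$. By (F4), two of them, with indices $i<j$, are isotopic. Hence
\[
g=h_jk_jk_i^{-1}h_i^{-1}
\]
is a tile. It is the identity on $Y_0$ and is within $4\eta_k$ of $\id$. Since $h_i^{-1}$ maps $Q(\frac32)$ into $Q(\frac{13}8)$, we have $g=e_je_i^{-1}=H_j^{-1}H_i$ on $Q(\frac32)$. This proves the claim.

It follows that there is a finite set $\mathcal X_0\subset\mathcal X$ such that every $H\in\mathcal X$ satisfies $H\to H'$ for some $H'\in\mathcal X_0$. Otherwise we could choose, term by term, a sequence contradicting the claim. Let $\mathcal L_k$ consist of the restrictions to $Q(r_k)$ of the members of $\mathcal L_{k-1}$ and $\mathcal X_0$. Given $G\in\mathcal G_{k-1}$ with $\|G-F\|\le\delta_{k-1}$, let $T_k$ use at each $z$ of color $k$ the corresponding tile from \eqref{eq:arrow}. Then
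\[
\|GT_k-F\|\le\delta_{k-1}+4L\eta_k\le\delta_k,\qquad GT_k\in\mathcal G_k.
\]
We take $\mathcal G_*=\mathcal G_c$. Condition \eqref{eq:arrow} involves $H$ only through $H|_U$, so the tile can be chosen as a function of $H|_U$. Induction on $k$ now gives the last assertion.
\end{proof}

\begin{lemma}\label{lem:path}
There is $B=B(d,L)\geq1$ such that, for every $L$-bi-Lipschitz $F$, there are $B$-bi-Lipschitz diffeomorphisms $G_t$, $t\ge0$, satisfying for all integers $j\ge0$ and $t,t'\in[j,j+1]$
\[
\|D^2G_t\|\le B2^j,\qquad\|G_t-G_{t'}\|\le B2^{-j}|t-t'|,\qquad\|G_j-F\|\le B2^{-j}.
\]
\end{lemma}
\begin{proof}
Take $\delta$ and $\mathcal G_*$ from Lemma \ref{lem:reset} with $\epsilon=\epsilon_0/2$. By (F2) and that lemma, there is $H_0\in\mathcal G_*$ within $\epsilon_0/2$ of $F$. Suppose that $H_j\in\mathcal G_*$ is within $\epsilon_0/2$ of $\mathcal S^jF$. Then $\mathcal SH_j$ is within $\epsilon_0$ of the $L$-bi-Lipschitz map $\mathcal S^{j+1}F$. Apply Lemma \ref{lem:refine} to the family $\mathcal S\mathcal G_*$, and then Lemma \ref{lem:reset}. This gives
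\[
H_{j+1}=(\mathcal SH_j)T_1\cdots T_{2c}\in\mathcal G_*,\qquad\|H_{j+1}-\mathcal S^{j+1}F\|\le\epsilon_0/2,
\]
with tiles from a finite set that depends only on $d$ and $L$. Fix an isotopy for each of these tiles. Running the isotopies for $T_1,\dots,T_{2c}$ in turn joins $\mathcal SH_j$ to $H_{j+1}$ in unit time, with uniform bounds on the bi-Lipschitz constants, the second derivatives and the velocity. Apply $\mathcal S^{-j-1}$ to this path to define $G_t$ for $t\in[j,j+1]$.
\end{proof}

We now discretize the path. A \emph{pattern of mesh $h$} is a map of the form
\[
x\mapsto x_0+8h\,g_A\big((x-x_0)/(8h)\big),
\]
where $g$ is a bump and $A\subset\Z^d$ may be infinite. Its \emph{cells} are the cubes $x_0+8h(z+Q(\frac14))$, $z\in A$.

\begin{lemma}\label{lem:PL}
There are $\theta>0$, $m_0\in\mathbb N$ and a finite set of bumps, depending only on $d$ and $L$, with the following property. Let $F$ be orientation-preserving and $L$-bi-Lipschitz, with $F(0)=0$. Then there are $2B$-bi-Lipschitz maps $P_i=P_0T_1\cdots T_i$, $i\geq0$, such that:
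\begin{itemize}
\item[\rm(a)] each $T_i$ is a pattern of mesh $h_j=\theta2^{-j}$ with a bump from the finite set, and $\|P_i-F\|\le C2^{-j}$; here the level $j=j(i)$ is nondecreasing in $i$ and takes each value $j\geq 0$ at least once and at most $m_0$ times;
\item[\rm(b)] on any given ball, $P_0$ agrees with an INN from a finite set that depends only on $d$, $L$ and the ball.
\end{itemize}
\end{lemma}
\begin{proof}
We use the standard (Kuhn) triangulation with vertex set $h_j\Z^d$. The triangulation of level $j+1$ refines that of level $j$, and its new vertices are midpoints of edges. Let $G$ be $B$-bi-Lipschitz with $\|D^2G\|\le B2^j$. Call $P$ \emph{close to $G$ at level $j$} if it is affine on each simplex and $|P-G|\le\gamma h_j$ at the vertices. By Taylor's formula, on the star of any vertex $z$,
\begin{equation}\label{eq:close}
|DP-DG(z)|+|DG-DG(z)|\le C_d(\gamma+B\theta)\le\frac1{8B},
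\end{equation}
where we fix $\gamma$ small and then $\theta$ much smaller than $\gamma/B$. Hence $\Lip(P-G)\le1/(8B)$, and $P$ is a $2B$-bi-Lipschitz homeomorphism. Call $P$ \emph{rounded} if its vertex values lie in $\gamma'h_j\Z^d$, where $\gamma'=\gamma/(4\sqrt d)$.

Let $P,P'$ be rounded and close to $G$, and suppose that they differ only at the vertex $z$. Then $T=P^{-1}P'$ is supported in the star of $z$, and \eqref{eq:close} gives $\Lip(T-\id)\le\frac12$. So $T$ is a bump, rescaled by $8h_j$ and translated. This bump is determined by the values of $(P-P(z))/h_j$ and $(P'-P(z))/h_j$ at the vertices of the star. These values are bounded and lie in $\gamma'\Z^d$, so only finitely many bumps occur.

Now let $P,P'$ be any two rounded maps close to $G$. Change the vertex values from those of $P$ to those of $P'$, one class modulo $8h_j\Z^d$ at a time. The stars in one class are disjoint, and we change together all vertices of the class that yield the same bump. Thus $P'$ is obtained from $P$ by composing on the right with boundedly many patterns of mesh $h_j$. All intermediate maps are rounded and close to $G$.

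For $t\in[j,j+1]$, let $P_{j,t}$ be obtained by rounding the values of $G_t$ at the vertices of level $j$. The rounding error is at most $\gamma h_j/8$. If $t,t'\in[j,j+1]$ and $|t-t'|\le\gamma\theta/(2B)$, then $P_{j,t}$ and $P_{j,t'}$ are both close to $G_t$. So boundedly many patterns lead from $P_{j,j}$ to $P_{j,j+1}$. On the next triangulation, $P_{j,j+1}$ is again rounded. Its error at the vertices, relative to $G_{j+1}$, is at most $\gamma h_j/8+C_dB2^jh_j^2\le\gamma h_{j+1}$. So boundedly many patterns lead on to $P_{j+1,j+1}$. This proves (a) with $P_0=P_{0,0}$; we insert an identity pattern if a level has none.

For (b), suppose that $P$ and $P'$ are close at level $0$ to the same map. Let $\tilde P$ take the values of $P'$ at the vertices of the simplices that meet the ball, and those of $P$ at all other vertices. Then $\tilde PP^{-1}$ is PL and compactly supported, and $\Lip(\tilde PP^{-1}-\id)\le\frac12$. By Lemma \ref{lem:V} it is an INN. Hence, if $P$ agrees with an INN on the ball, so does $P'$. Only the values of $P'$ at the finitely many vertices just used matter in this argument.

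Consider $G^\lambda(x)=G_0(0)+\lambda^{-1}(G_0(\lambda x)-G_0(0))$ for $0<\lambda\le1$, and its affine limit $G^0$. These maps satisfy the same bounds as $G_0$, and their values at each vertex are continuous in $\lambda$. The map $G_0$ is at a bounded distance from $F$, so it preserves orientation, and $G^0$ is an INN. By the previous paragraph and the connectedness of $[0,1]$, the interpolant of every $G^\lambda$ agrees with an INN on the ball. The same therefore holds for $P_0$. Finally, $P_0$ is rounded and $2B$-Lipschitz, and $|P_0(0)|\le C$. So it has only finitely many possible restrictions to the ball, and we fix one INN for each.
\end{proof}

\subsubsection{INN for $F$}

We can now prove the main result.

\begin{theorem}\label{thm:main}
Let $d\ge2$, $d\ne4$, let Assumptions \ref{ass:F} and \ref{ass:K} hold, and let $F$ preserve orientation. For every $\epsilon\in(0,1]$ there is an INN $\Fn$ such that
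\begin{gather*}
\|\Fn-F\|_{\mathcal L^\infty(K)}\le\epsilon,\qquad\|\Fn^{-1}-F^{-1}\|_{\mathcal L^\infty(F(K))}\le\epsilon,\\
\dep(\Fn)\le C\sqrt\kappa\,\epsilon^{-s/2},\qquad\Lip(\Fn)\le\Lambda,\qquad\Lip(\Fn^{-1})\le\Lambda.
\end{gather*}
The Lipschitz constants are taken over all of $\R^d$. The constant $\Lambda$ depends only on $d$ and $L$, and $C$ only on $d$, $L$ and $s$.
\end{theorem}
\begin{proof}
At the cost of a final translation, we may assume that $F(0)=0$. Fix $J\in\mathbb N$, and let $T_1,\dots,T_S$ be the patterns of levels at most $J$ in Lemma \ref{lem:PL}. The maps $U_i=T_1\cdots T_i=P_0^{-1}P_i$ are $4B^2$-bi-Lipschitz.

Let $\rho_i$ be the diameter of the cells of $T_i$, and put
\[
K_i=\{x:\dist(x,K)\le\rho_{i+1}+\dots+\rho_S\},\qquad0\le i\le S.
\]
Each level has at most $m_0$ patterns, so $K_{i-1}$ lies within $C2^{-j(i)}$ of $K$. Obtain $T_i'$ from $T_i$ by retaining only the cells that meet $K_i$, and put $U_i'=T_1'\cdots T_i'$, with $U_0'=U_0=\id$. Let $K_i^+\subset K_{i-1}$ be the union of $K_i$ and the retained cells. On $K_i^+$ we have $T_i'=T_i$, and this map takes $K_i^+$ to itself. Outside $K_i^+$ we have $T_i'=\id$. By induction on $i$,
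\[
U_i'=U_i\ \text{ on }K_i^+,\qquad U_i'=U_{i-1}'\ \text{ outside }K_i^+.
\]
So $U_S'=U_S$ on $K$, and $U_S'(K)\subset K_0$. At every point of $\R^d$, the PL homeomorphism $U_S'$ agrees with one of $U_0,\dots,U_S$, and the same holds for the inverses. Hence $U_S'$ is $4B^2$-bi-Lipschitz.

The set $K_0$ lies in a ball that depends only on $d$ and $L$. Let $\Psi$ be the INN from Lemma \ref{lem:PL}(b) for this ball, and define $\Fn=\Psi U_S'$. Every INN is bi-Lipschitz and $\Psi$ comes from a finite set, so $\Fn$ is $\Lambda(d,L)$-bi-Lipschitz. On $K$ we have $\Fn=P_S$. Therefore, for $x\in K$,
\[
|\Fn(x)-F(x)|\le C2^{-J},\qquad|\Fn^{-1}(F(x))-x|\le\Lambda|F(x)-\Fn(x)|\le C\Lambda2^{-J}.
\]

It remains to count the layers. If $T_i$ has level $j$, then $T_i'$ is an affine conjugate of some $g_A$ with $A\subset\{0,\dots,2^{j+j_0}-1\}^d$, where $j_0=j_0(d,L)$. The retained cells lie within $C2^{-j}$ of $K$. Hence Assumption \ref{ass:K} gives $M_k\le C\kappa2^{ks}$ for $0\le k\le j+j_0$, in the notation of Lemma \ref{lem:pattern}. There are only finitely many bumps $g$, so that lemma yields
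\[
\dep(\Fn)\le C+Cm_0\sum_{j=0}^J\big((j+j_0)^2+\sqrt\kappa\,2^{js/2}\big)\le C\sqrt\kappa\,2^{Js/2},
\]
where the constants now depend also on $s$. Choose $2^J$ to be a sufficiently large multiple of $\epsilon^{-1}$.
\end{proof}

\begin{corollary}\label{cor:all}
If $d\neq4$ and $F$ reverses orientation, Theorem \ref{thm:main} holds for an INN followed by the sign flip $x_1\mapsto-x_1$. If $d=4$, then for $F$ of either orientation there is a $\Lambda$-bi-Lipschitz INN $\Fn$ on $\R^5$, of depth at most $C\sqrt\kappa\,\epsilon^{-s/2}$, such that
\[
|\Fn(x,0)-(F(x),0)|\le\epsilon,\qquad|\Fn^{-1}(F(x),0)-(x,0)|\le\epsilon,\qquad x\in K.
\]
\end{corollary}
\begin{proof}
In the first case, apply the theorem to $F$ followed by the sign flip. In the second, apply it to the orientation-preserving map $(F(x),\pm t)$ and the set $K\times\{0\}$, which has the same $\kappa$ and $s$.
\end{proof}

The next result is the counterpart of the interpolation theorem \cite[Theorem 2.1]{JZZ}. The tolerance is now zero, and the Lipschitz constants do not depend on the number of points.

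\begin{corollary}\label{cor:interp}
Let $d$ and $F$ be as in Theorem \ref{thm:main}, and let $x^\alpha=\alpha/n$, $\alpha\in\{0,\dots,n-1\}^d$. There is a $2\Lambda$-bi-Lipschitz INN of depth at most $Cn^d$ that maps every $x^\alpha$ exactly to $F(x^\alpha)$. With the tolerance $1/n$, depth $Cn^{d/2}$ suffices.
\end{corollary}
\begin{proof}
Fix a PL map $g$ supported in the unit ball, with $\Lip(g-\id)\le\frac12$ and $g(0)=c_0e_1$, $0<c_0<1$. It is an INN by Lemma \ref{lem:V}. Take $\Fn$ from Theorem \ref{thm:main} with $K=[0,1]^d$ and $\epsilon=c_0/(3n)$; this proves the last assertion. The vectors $v_\alpha=\Fn^{-1}(F(x^\alpha))-x^\alpha$ satisfy $|v_\alpha|\le\epsilon$. If $v_\alpha\ne0$, a conjugate of $g$ by an orientation-preserving similarity sends $x^\alpha$ to $x^\alpha+v_\alpha$ and is supported within $1/(3n)$ of $x^\alpha$. These conjugates have bounded depth and disjoint supports, so their product is $2$-bi-Lipschitz. Compose $\Fn$ on the right with this product.
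\end{proof}

\begin{remark}
The constants $C$ and $\Lambda$ come from compactness arguments and are not explicit. The bound $\Lambda$ concerns the whole network, not the product of the Lipschitz constants of its layers. As is usual in bit extraction, some weights are exponentially large in the depth. For $d=4$ without the additional channel, Theorem \ref{thm:main} would imply that every bi-Lipschitz homeomorphism of $\R^4$ is a locally uniform limit of PL homeomorphisms. We do not know whether this holds.
\end{remark}

\subsection{Error estimation}

By Theorem \ref{thm:main}, for $N\ge C\sqrt\kappa$ an INN of depth at most $N$ achieves the forward and inverse errors $C\kappa^{1/s}N^{-2/s}$. We now show that the exponent cannot be improved, even if no Lipschitz bound is required. The proof is the usual count of sign patterns; cf.\ \cite{GJ,Yar18,Siegel}.

\begin{theorem}\label{thm:lower}
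Let $d\geq2$, $L>1$ and $N\geq1$. There is an orientation-preserving $L$-bi-Lipschitz map $F$ such that every INN $\Phi$ of depth at most $N$ satisfies
\[
\|\Phi-F\|_{\mathcal L^1([0,1]^d)}\ge c\,N^{-2/d},\qquad c=c(d,L)>0.
\]
Suppose that $K$ contains at least $\kappa'r^{-s}$ points at mutual distances at least $r$, for some $\kappa'>0$ and all $r\in(0,1]$. Then there is such an $F$ with $\|\Phi-F\|_{\mathcal L^\infty(K)}\ge c\,N^{-2/s}$ for all these $\Phi$, where $c=c(d,L,s,\kappa')>0$. Both bounds remain valid if one additional channel is allowed.
\end{theorem}
\begin{proof}
Fix $M$ points $x^1,\dots,x^M$. There are at most $(2(d+1)^2)^N$ choices of the indices and signs in the layers \eqref{eq:layer}, and each leaves $2N$ real parameters. Consider all activation patterns. The sign of the first component of $\Phi(x^i)-x^i$ is then determined by the signs of at most $2^{N+1}$ polynomials of degree at most $N+1$ in the parameters. By Warren's bound \cite[Corollary 2.1]{GJ}, $m\ge k$ polynomials of degree at most $q$ in $k$ variables have at most $(8eqm/k)^k$ sign vectors. So the networks produce at most $\exp(CN(N+\log M))$ sign vectors on the $M$ points. This is at most $e^{M/16}$ if $M\ge C_1N^2$, with $C_1=C_1(d)$ large.

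Let $\omega\in\{\pm1\}^M$ be uniformly random. By Hoeffding's inequality, a fixed vector agrees with $\omega$ in at least $3M/4$ entries with probability at most $e^{-M/8}$. Hence, with probability at least $\frac12$, every network has a sign different from $\omega_i$ at $M/4$ or more of the points.

Let $n$ be the least integer with $M=n^d\ge C_1N^2$, and divide $[0,1]^d$ into cubes $Q_\alpha$ of side $1/n$. Define
\[
F_\omega(x)=x+(1-L^{-1})\,\omega_\alpha\dist(x,\partial Q_\alpha)\,e_1\quad\text{on }Q_\alpha,
\]
and $F_\omega=\id$ elsewhere. This map is $L$-bi-Lipschitz and preserves orientation. For $\xi\in[\frac14,\frac34]^d$, apply the previous paragraph to the points $(\alpha+\xi)/n$. By Fubini's theorem, there is one $\omega$ for which its conclusion holds for a set of $\xi$ of measure at least $2^{-d-1}$. A wrong sign causes an error of at least $(1-L^{-1})/(4n)$. Integration over $\xi$ gives $\|\Phi-F_\omega\|_{\mathcal L^1}\ge2^{-d-5}(1-L^{-1})/n$.

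For the second assertion, take $M\geq C_1N^2$ points $x^i\in K$ at mutual distances at least $r$, with $r$ of order $N^{-2/s}$, and use $F_\omega(x)=x+(1-L^{-1})\sum_i\omega_i\sigma(r/2-|x-x^i|)e_1$.
\end{proof}

\section{INN operator approximation}\label{sec:op}

We apply Theorem \ref{thm:main} to the model reduction scheme of \cite{BHKS} and \cite[Section 3]{JZZ}. Let $F^\dag:\mathcal X\to\mathcal Y$ be an $L^\dag$-Lipschitz map between Hilbert spaces. Let $G_{\mathcal X}$ and $G_{\mathcal Y}$ be encoders that return the coefficients along $d$ orthonormal vectors, for instance principal components. The decoders are their adjoints, and $\mathcal R_{\mathcal X}=G_{\mathcal X}^*G_{\mathcal X}$ and $\mathcal R_{\mathcal Y}=G_{\mathcal Y}^*G_{\mathcal Y}$ are orthogonal projections. We assume that the reduced map $F=G_{\mathcal Y}F^\dag G_{\mathcal X}^*$ satisfies Assumption \ref{ass:F}; this is a separate hypothesis, even if $F^\dag$ is bi-Lipschitz. Changing the sign of one basis vector if necessary, we may assume that $F$ preserves orientation.

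\begin{theorem}
Let $d\ne4$, let $K$ satisfy Assumption \ref{ass:K}, and let $\Fn$ be the INN of Theorem \ref{thm:main}. If $G_{\mathcal X}x\in K$, $y=F^\dag(x)$ and $\|y^\delta-y\|_{\mathcal Y}\le\delta$, then
\begin{align*}
\|G_{\mathcal Y}^*\Fn(G_{\mathcal X}x)-y\|_{\mathcal Y}&\le\epsilon+L^\dag\|x-\mathcal R_{\mathcal X}x\|_{\mathcal X}+\|y-\mathcal R_{\mathcal Y}y\|_{\mathcal Y},\\
\|G_{\mathcal X}^*\Fn^{-1}(G_{\mathcal Y}y^\delta)-x\|_{\mathcal X}&\le\Lambda(\epsilon+\delta)+(1+\Lambda L^\dag)\|x-\mathcal R_{\mathcal X}x\|_{\mathcal X}.
\end{align*}
\end{theorem}
\begin{proof}
Put $z=G_{\mathcal X}x$. Since $F(z)=G_{\mathcal Y}F^\dag(\mathcal R_{\mathcal X}x)$, we have
\[
|\Fn(z)-G_{\mathcal Y}y|\le\epsilon+L^\dag\|x-\mathcal R_{\mathcal X}x\|_{\mathcal X}.
\]
The decoders are isometries, so the first estimate follows from the triangle inequality. For the second, use also $|\Fn^{-1}(G_{\mathcal Y}y^\delta)-z|\le\Lambda(\delta+|G_{\mathcal Y}y-\Fn(z)|)$.
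\end{proof}

\begin{remark}
These estimates are pointwise, so they can be integrated against any input distribution whose encoding is supported in $K$, including a singular one. The noise amplification $\Lambda$ does not grow with the depth. The result concerns the existence of the network; it does not address training.
\end{remark}

\appendix
\section{An alternative construction of $\Fn$ in $\mathcal L^p$}

If the error is measured in $\mathcal L^p$ and no Lipschitz bound is required, no topology is needed. The following result holds in every dimension $d\geq2$ and for both orientations, with no sign flip and no additional channel. It is optimal by Theorem \ref{thm:lower}. The entrywise compression in the proof plays the same role as in \cite{LiLinShen,JZZ}.

\begin{theorem}\label{thm:Lp}
Let $d\ge2$, let Assumption \ref{ass:F} hold, and let $K=[0,1]^d$ and $1\le p<\infty$. For every $\epsilon\in(0,1]$ there is an INN $\Fn$ of depth at most $C(d,L)\,\epsilon^{-d/2}$ with
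\[
\|\Fn-F\|_{\mathcal L^p(K)}+\|\Fn^{-1}-F^{-1}\|_{\mathcal L^p(F(K))}\le\epsilon.
\]
\end{theorem}
\begin{proof}
Let $n$ be a power of two. Rescale by $n$ and translate, so that $K=[0,n]^d$ and $F(K)\subset[1,n'-1]^d$, where $n'$ is a power of two with $n\le n'\le Cn$. Put $Q_\alpha=\alpha+[0,1]^d$. Call $(\alpha,\beta)$ a \emph{pair} if $Q_\alpha\subset K$ and $F(Q_\alpha)$ meets $Q_\beta$. Let $q(\alpha)$ and $q'(\beta)$ be the numbers of pairs with first entry $\alpha$ and with second entry $\beta$, respectively. They are bounded by a power of two $D=D(d,L)$.

Give the pairs with first entry $\alpha$ the labels $u=Dq(\alpha)+i$, $0\le i<q(\alpha)$. Give those with second entry $\beta$ the labels $u'=Dq'(\beta)+i'$, $0\le i'<q'(\beta)$. All labels are less than $2D^2$, and each of $(\alpha,u)$ and $(\beta,u')$ determines the pair. Put $\bar\alpha=\sum_k\alpha_k(2n')^{k-1}$, and define $\bar\beta$ likewise. The spare bit between successive coordinates ensures that $|\bar\alpha-\bar\gamma|\ge\max_k|\alpha_k-\gamma_k|$ for all $\alpha,\gamma\in\{0,\dots,n'-1\}^d$.

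\emph{Matching the labels.} The integer $a=2D^2\bar\alpha+u$ is at most $Cn^d$. By the last inequality and the Lipschitz continuity of $F$, the quantities $u',\beta_1,\dots,\beta_d$ are $C$-Lipschitz functions of $a$. In the same way, $u,\alpha_1,\dots,\alpha_d$ are $C$-Lipschitz functions of $a'=2D^2\bar\beta+u'$. By Lemma \ref{lem:lookup}, we can write $a'$ one field at a time and then erase $a$ one field at a time. This gives a program $\Pi$ with $O(n^{d/2})$ moves that sends $(u,\bar\alpha,0,\dots,0)$ to $(u',\bar\beta,0,\dots,0)$ for every pair.

\emph{Splitting the cubes.} For small $\eta>0$, let $E_\eta$ be the composition of three INNs:
\begin{itemize}
\item[(i)] an entrywise increasing PL map that sends $[k+\eta,k+1-\eta]$ affinely onto $[k-\frac14,k+\frac14]$ for $0\le k<n'$;
\item[(ii)] a program that sends $\alpha$ to $(q(\alpha),\bar\alpha,0,\dots,0)$, which Lemma \ref{lem:lookup} provides because $q$ is bounded;
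\item[(iii)] an increasing PL map of the first coordinate that, for each $q=1,\dots,D$, sends $q$ disjoint closed subintervals of $[q-\frac14,q+\frac14]$, of total length $\frac12-\eta$, affinely onto the intervals $Dq+i+[-\frac14,\frac14]$, $0\le i<q$.
\end{itemize}
The maps in (i) and (iii) are extended with slope one outside these ranges. The depth of $E_\eta$ is $O(n^{d/2})$. For each pair, $E_\eta$ maps a rectangle in $Q_\alpha$ onto $(u,\bar\alpha,0,\dots,0)+[-\frac14,\frac14]^d$. These rectangles cover $K$ up to a set whose measure tends to $0$ as $\eta\to0$. Define $E_\eta'$ in the same way from the labels $(\beta,u')$. Its rectangles cover $F(K)$ up to a set whose measure tends to $0$.

Put $\Fn=(E_\eta')^{-1}\Pi E_\eta$. For each pair, $\Fn$ maps the corresponding rectangle in $Q_\alpha$ onto the one in $Q_\beta$. On these rectangles, both $|\Fn-F|$ and $|\Fn^{-1}-F^{-1}|$ are at most $(1+L)\sqrt d$. The programs do not depend on $\eta$, and the maps in (i) and (iii) move points by amounts bounded independently of $\eta$. Hence $\Fn$ and $\Fn^{-1}$ are bounded on $K$ and $F(K)$, uniformly in $\eta$. So the remaining sets contribute arbitrarily little to the $\mathcal L^p$ errors when $\eta$ is small. After undoing the rescaling, the total error is at most $C/n$. Take $n$ of order $C/\epsilon$.
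\end{proof}

\end{document}
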